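# Pathwise Acceleration by High-Order Langevin Diffusion Ends at Order Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mou, Ma, Wainwright, Bartlett and Jordan showed that third-order Langevin dynamics, for a strongly convex and smooth ridge-separable potential on $\mathbb R^d$, can be followed to accuracy $\varepsilon$ in $\tilde O(d^{1/4}/\varepsilon^{1/2})$ steps. They conjectured that higher-order dynamics lower the exponent of $d$. We determine the best pathwise exponent at every order $K\ge2$. At any fixed condition number larger than one, the smallest error achievable with $N\le cd$ products with the design matrix is $\Theta(\sqrt d\,N^{-\min\{K,7/2\}})$. The optimal cost is therefore $d^{1/6}/\varepsilon^{1/3}$ at order three and $d^{1/7}/\varepsilon^{2/7}$ at every order from four onward. The lower bound holds for all adaptive randomized algorithms. If the potential is accessible only through integrals of its gradient along line segments, the optimal cost is $d^{1/5}/\varepsilon^{2/5}$ at every order from three onward.

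## 1 Introduction

Many guarantees for gradient-based sampling are proved in the same way. One picks a diffusion that preserves the target $\pi\propto e^{-U}$, drives the diffusion and a discrete algorithm with the same Brownian motion, and shows that the two stay close. For strongly convex $U$ the diffusion contracts at a dimension-free rate, so the dependence on dimension comes mainly from the cost of following its path. Smoother paths should be cheaper to follow. This has motivated a hierarchy of Langevin diffusions in which the noise is integrated more and more times before it reaches the position.

For second-order dynamics with gradient queries, the cost is known. Shen and Lee [18] reach accuracy $\varepsilon$ with $\tilde O(d^{1/3}/\varepsilon^{2/3})$ queries, and Cao, Lu and Wang [3] proved a matching pathwise lower bound. Mou et al. [16] went below this rate for ridge-separable potentials
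$$U(\theta)=\sum_{i=1}^n u_i(a_i^\top\theta), \tag{1}$$
a class that includes the posteriors of generalized linear models. They combined third-order dynamics with exact integration of $\nabla U$ along lines, and obtained $\tilde O(d^{1/4}/\varepsilon^{1/2})$ steps without bounds on higher derivatives. Each step uses a few products with the design matrix $A$, whose rows are the $a_i^\top$. They conjectured that higher-order dynamics and splittings would reduce the exponent further, possibly at a price in the condition number.

We ask how far this program can go. The table gives the number of operations that are necessary and sufficient, up to constants, to follow the order-$K$ dynamics to accuracy $\varepsilon$. Each entry is valid as long as it lies between a large constant and a small multiple of $d$.

| Operation counted | $K=2$ | $K=3$ | every $K\ge4$ |
|---|---|---|---|
| Line integral of $\nabla U$ | $d^{1/4}/\varepsilon^{1/2}$ | $d^{1/5}/\varepsilon^{2/5}$ | $d^{1/5}/\varepsilon^{2/5}$ |
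| Product with $A$ or $A^\top$ | $d^{1/4}/\varepsilon^{1/2}$ | $d^{1/6}/\varepsilon^{1/3}$ | $d^{1/7}/\varepsilon^{2/7}$ |

The exponent does decrease, but it stops at $1/7$. The lower bound holds at every fixed condition number above one, so a worse dependence on the condition number cannot buy a smaller exponent.

The reason is that the path has two sources of roughness. The noise limits it to $K-\frac12$ derivatives. The force is only Lipschitz and enters the acceleration at every order, which limits the path to three derivatives. Put $s=\min\{K-\frac12,3\}$. After $N$ products, an algorithm has seen $A$ only on subspaces of dimension $N$, and the path can stay at distance $\sqrt d\,N^{-s}$ from all such subspaces. Averaging in time gains a further factor $N^{-1/2}$. The main work is to prove that no algorithm gains more, even one that knows the functions $u_i$ and the entire Brownian path.

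Dynamics of general order are analyzed in [8, 14, 15], and third-order splittings in [20]. The improved discretization bounds there use higher derivatives or further structure. For instance, Mahajan et al. [14] obtain $\tilde O(\max\{\sqrt n,d^{1/(2K-2)}\}\,\varepsilon^{-1/(K-1)})$ gradient evaluations for a quadratic plus $n$ highly smooth ridge terms. Lee, Song and Vempala [12] obtain polylogarithmic bounds under incoherence and smoothness conditions. Without such conditions we know of no pathwise rate better than that of [16], and of no lower bound for either row of the table.

Our lower bounds concern pathwise error, which is what a synchronous coupling controls. They are not lower bounds on sampling. Distributional arguments give $d^{1/4}/\varepsilon^{1/2}$ for a midpoint scheme with ordinary gradients [6], and other samplers do better still [5]. At condition number two, $d^{o(1)}$ first-order queries suffice for total variation error $1/10$ when computation is unrestricted [17]. Our results show that such rates cannot be reached by tracking a Langevin diffusion of any fixed order, even with ridge structure.

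Several of our tools are borrowed. Kacewicz [11] showed that integral information raises the attainable order for ordinary differential equations; see also [19]. Correcting a deterministic rule at a random time is the idea of [10, 18], and the separation of local bias from local variance is standard [13]. Gaussian conditioning comes from [1, 2], and first-order methods with Gaussian designs are bounded from below in [4]. Oscillatory potentials are used against particular schemes in [6], and hidden bumps against gradient queries in [3].

Section 2 defines the dynamics and the cost models, and Section 3 states the algorithm and the theorems. Section 4 gives the proofs, with the longer estimates placed in the appendices. Section 5 discusses what remains open.

## 2 Background and problem formulation

We write $|\cdot|$ for the Euclidean norm and $\|Z\|_{L^2}=(\mathbb E|Z|^2)^{1/2}$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Scalar functions act on vectors coordinatewise, and $\odot$ is the coordinatewise product.

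### 2.1 A class of potentials

Fix $m\in(0,1)$.

**Assumption 1.** The potential $U$ is $C^2$, with $mI\preceq\nabla^2U\preceq I$ and $\nabla U(0)=0$.

The condition number is $1/m$. The smoothness constant has been scaled to one, and the minimizer is taken as known, as in Algorithm 1 of [16]. In (1), the individual functions $u_i$ need only be $C^1$, and the $a_i$ are arbitrary.

### 2.2 Langevin dynamics of order $K$

The state is $x=(\theta,p_1,\dots,p_{K-1})\in(\mathbb R^d)^K$. Matrices of size $K\times K$ act on its blocks, and $e_0,\dots,e_{K-1}$ is the standard basis of $\mathbb R^K$. Given positive parameters $\gamma_1,\dots,\gamma_{K-2},\xi$, let $M$ have the nonzero entries
$$M_{01}=1,\qquad M_{j,j+1}=-M_{j+1,j}=\gamma_j\quad(1\le j\le K-2),\qquad M_{K-1,K-1}=-\xi .$$
The dynamics is
$$dx_t=\big(Mx_t-e_1\nabla U(\theta_t)\big)\,dt+\sqrt{2\xi}\,e_{K-1}\,dB_t . \tag{2}$$
It preserves $\pi\otimes\mathcal N(0,I)$. The case $K=2$ is underdamped Langevin dynamics, and $K=3$ is the dynamics of [16]. Put $M_a=M-a\,e_1e_0^\top$.

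**Assumption 2.** There are $S\succ0$ and $\lambda>0$ with $SM_a+M_a^\top S\preceq-2\lambda S$ for all $a\in[m,1]$.

This is a condition on the parameters alone. It can be met for every $K$ and $m$; see [7, 15, 16], or Appendix C for a short proof. We assume it throughout. Constants $c,C>0$ depend only on $K$, $m$ and the parameters of (2).

Let $|x|_S^2=x^\top Sx$. Diagonalizing the averaged Hessian shows that two solutions with the same Brownian motion satisfy
$$|x_t-x_t'|_S\le e^{-\lambda t}|x_0-x_0'|_S. \tag{3}$$
Hence a two-sided Brownian motion determines a unique stationary solution $(x_t)_{t\in\mathbb R}$. It has $\theta_t\sim\pi$ and $\|x_t\|_{L^2}\le C\sqrt d$.

### 2.3 Pathwise error and cost

An algorithm receives $B$, may use independent randomness, and outputs a vector $\hat\theta$. Its *pathwise error* is $\|\hat\theta-\theta_0\|_{L^2}$, where $\theta_0$ is the position of the stationary solution at time zero. This bounds the Wasserstein-2 distance from the law of $\hat\theta$ to $\pi$. After a shift of time, it is the quantity estimated in the proofs of [16].

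We consider two kinds of access.

- **Products.** The potential has the form (1), and the $u_i$ are known. A query returns $Av$ or $A^\top w$ for a vector of the algorithm's choice.
- **Line integrals.** A query $(\theta,p)$ returns $\int_0^1\nabla U(\theta+tp)\,dt$. Taking $p=0$ gives a gradient.

Queries may be adaptive, and all other computation is free. An $N$-query algorithm makes at most $N$ queries on every run. For a potential of the form (1), three products answer one line-integral query.

## 3 Main results

Throughout, $s=\min\{K-\frac12,3\}$ and $\rho=s+\frac12=\min\{K,\frac72\}$.

### 3.1 The discretized algorithm

A step of length $\eta$ from a state $x$ has three stages. Time is measured from the start of the step. First form the parabola
$$\Gamma(t)=\theta+tp_1+\tfrac{t^2}{2}\big((Mx)_1-\nabla U(\theta)\big).$$
Next solve (2) with the force evaluated along $\Gamma$:
$$\bar x(t)=e^{tM}x-\int_0^te^{(t-t')M}e_1\nabla U(\Gamma(t'))\,dt'+\sqrt{2\xi}\int_0^te^{(t-t')M}e_{K-1}\,dB_{t'} . \tag{4}$$
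Finally draw $\tau$ uniformly from $[0,\eta]$ and set
$$x^+=\bar x(\eta)-\eta\,e^{(\eta-\tau)M}e_1\big[\nabla U(\bar\theta(\tau))-\nabla U(\Gamma(\tau))\big]. \tag{5}$$

Let $\beta=\lambda/14$, and let $\eta_0\le1$ be a small constant.

> **Algorithm 1** (parameter $N\ge1$). Start from $x=0$ at time $-T$, where $T=\lceil\beta^{-1}\log N\rceil$. For $j=T-1,\dots,0$, cross the interval $[-j-1,-j]$ in $\lceil Ne^{-\beta j}+1/\eta_0\rceil$ equal steps (5). Output the position at time zero.

The algorithm takes at most $CN$ steps. For a potential of the form (1), each step uses at most $K+6$ products. Four products give the coefficients of $\Gamma$ and $A\Gamma$. The force integrals then reduce to scalar integrals of the known functions $u_i'$. Two more products give $\bar\theta(\tau)$ and $A\bar\theta(\tau)$, and one gives each block of $x^+$.

### 3.2 Matching bounds for ridge-separable potentials

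**Theorem 1.** *For every potential of the form (1) satisfying Assumption 1, Algorithm 1 uses at most $CN$ products and has pathwise error at most $C\sqrt d\,N^{-\rho}$.*

The scalar integrals need not have closed forms. For $K\ge4$, quadrature gives the same guarantee with a total of
$$O\big(nd\cdot d^{1/7}\varepsilon^{-2/7}+n\,d^{1/3}\varepsilon^{-2/3}\big) \tag{6}$$
arithmetic operations and evaluations of the $u_i'$; see Section 4.1.

Our main result is that Theorem 1 cannot be improved.

**Theorem 2.** *Let $1\le N\le cd$. Every algorithm that uses $N$ products has pathwise error at least $c\sqrt d\,N^{-\rho}$ on some potential of the form (1) satisfying Assumption 1. The potential has $n\le3d/2$ terms, and the functions $u_i$ do not depend on the algorithm.*

Since $d$ products reveal $A$, the two theorems determine the cost completely. For $d\ge C$ and $0<\varepsilon\le c\sqrt d$, pathwise error $\varepsilon$ takes
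$$\Theta\Big(\min\big\{d,\ (\sqrt d/\varepsilon)^{1/\min\{K,7/2\}}\big\}\Big)$$
products. The lower bound covers splittings of any order, Picard iterations, Hessian-vector products, and exact integration along polynomial curves, each charged for the products it uses.

### 3.3 Matching bounds under line-integral access

The analysis in [16] uses (1) only to evaluate line integrals. We also find the optimal rate under that weaker hypothesis.

**Theorem 3.** *Let $\rho'=\min\{K,\frac52\}$. There is an algorithm that uses at most $CN$ line integrals and has pathwise error at most $C\sqrt d\,N^{-\rho'}$ for every $U$ satisfying Assumption 1. Conversely, every algorithm that uses $N$ line integrals has error at least $c\sqrt d\,N^{-\rho'}$ on some such $U$. The converse holds for all $N,d\ge1$ when $K\ge3$, and for $1\le N\le cd$ when $K=2$.*

In particular, second-order dynamics already attains the rate $d^{1/4}/\varepsilon^{1/2}$ of [16] with the same oracle.

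## 4 Proofs

We prove the upper bounds first, because the proof of Theorem 2 uses Algorithm 1. The lower bound in Theorem 3 is proved in Appendix B.

### 4.1 Proofs of the upper bounds

Theorem 1 is contained in the following statement, which also says that the algorithm finds a small subspace near the whole path.

**Proposition 1.** *Under Assumption 1, Algorithm 1 has pathwise error at most $C\sqrt d\,N^{-s-1/2}$. Let $\hat\theta_t$ be the concatenation of its parabolas $\Gamma$, with $\hat\theta_t=0$ for $t<-T$. This curve lies in the span of at most $CN$ vectors computed by the algorithm, and*
$$\|\theta_t-\hat\theta_t\|_{L^2}\le C\sqrt d\,N^{-s}e^{3\beta|t|}\qquad(t\le0).$$

The proof rests on a one-step estimate.

**Lemma 1.** *Let $\tilde x$ solve (2) from a fixed state $x$, and put $R=|x|+\sqrt d$. For $0\le t\le\eta\le1$,*
$$\|\tilde\theta(t)-\Gamma(t)\|_{L^2}\le CR\eta^s,\qquad \|\mathbb E_\tau x^+-\tilde x(\eta)\|_{L^2}\le CR\eta^{s+2},\qquad\|x^+-\mathbb E_\tau x^+\|_{L^2}\le CR\eta^{s+1}.$$

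*Proof.* Grönwall's inequality gives $\|\tilde x(t)\|_{L^2}\le CR$. So by time $t$ the last block has moved by at most $CRt^{1/2}$ in $L^2$, and every other block by at most $CRt$.

If $K=2$, the velocity is the last block and the quadratic term of $\Gamma$ is $O(Rt^2)$. If $K\ge3$, the acceleration is $-\nabla U(\tilde\theta)+\gamma_1\tilde p_2$. It moves by at most $CRt^{1/2}$ when $K=3$, and by at most $CRt$ when $K\ge4$. Integration gives the first bound in each case.

Variation of constants now gives $\|\tilde x(t)-\bar x(t)\|_{L^2}\le CR\eta^{s+1}$. Thus the bracket in (5) has norm at most $CR\eta^s$, which proves the third bound. The second follows from
$$\mathbb E_\tau x^+-\tilde x(\eta)=\int_0^\eta e^{(\eta-t)M}e_1\big[\nabla U(\tilde\theta(t))-\nabla U(\bar\theta(t))\big]\,dt.\qquad\square$$

*Proof of Proposition 1.* Let $x^{(i)}$ be the iterate at time $t_i$, let $\eta_i=t_{i+1}-t_i$, and put $\Delta_i^2=\mathbb E|x^{(i)}-x_{t_i}|_S^2$. We apply Lemma 1 conditionally on $x^{(i)}$. The corresponding $R$ has $L^2$ norm $R_i\le C(\sqrt d+\Delta_i)$.

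The fluctuation $x^+-\mathbb E_\tau x^+$ is centered given $B$ and the earlier random times. Therefore (3) and Lemma 1 yield
$$\Delta_{i+1}^2\le\big(e^{-\lambda\eta_i}\Delta_i+CR_i\eta_i^{s+2}\big)^2+CR_i^2\eta_i^{2s+2}\le e^{-\lambda\eta_i}\Delta_i^2+Cd\,\eta_i^{2s+2}.$$
The last step uses Young's inequality with parameter $\lambda\eta_i/2$, and the smallness of $\eta_0$.

The step containing time $t$ has length at most $e^{\beta|t|}/N$. Since $(2s+1)\beta\le\lambda/2$ and $e^{\beta T}\ge N$,
$$\Delta_i^2\le Cd\,e^{-\lambda(t_i+T)}+Cd\int_{-T}^{t_i}e^{-\lambda(t_i-t)}\Big(\frac{e^{\beta|t|}}N\Big)^{2s+1}dt\le Cd\Big(\frac{e^{\beta|t_i|}}N\Big)^{2s+1}.$$
At time zero this is the first claim.

For $t\in[t_i,t_{i+1}]$, (3) and Lemma 1 give $\|\theta_t-\hat\theta_t\|_{L^2}\le C\Delta_i+CR_i\eta_i^s$. This proves the second claim on $[-T,0]$, where $e^{\beta|t|}/N\le C$. For $t<-T$ it follows from $e^{\beta|t|}\ge N$ and $\|\theta_t\|_{L^2}\le C\sqrt d$. $\square$

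*Proof of (6).* Replace each force integral in (4) by an independent stratified Monte Carlo sum with $\lceil\eta^{-4/3}\rceil$ nodes. The integrand is $CR$-Lipschitz, so the quadrature error is conditionally centered and has $L^2$ norm at most $CR\eta^4$. It affects the bias only through $\bar\theta(\tau)$, by at most $CR\eta^5$. Hence Lemma 1 remains true. There are $O(N^{7/3})$ nodes in all. Each costs $O(n)$ operations and no further product. $\square$

*Proof of the upper bound in Theorem 3.* Take $\Gamma(t)=\theta+tp_1$, and define $\bar x$ by (4) with the constant force $\nabla U(\theta)$. Put $F(y)=\nabla U(y)-\nabla U(\theta)$ and
$$x^+=\bar x(\eta)-e_1\int_0^\eta F(\Gamma(t))\,dt-\eta\Big[e^{(\eta-\tau)M}e_1F(\bar\theta(\tau))-e_1F(\Gamma(\tau))\Big].$$
This takes four queries. Let $s'=\min\{K-\frac12,2\}$. As in Lemma 1, $\|\tilde\theta(t)-\Gamma(t)\|_{L^2}\le CR\eta^{s'}$. Since $e_0^\top e^{tM}e_1=O(t)$, we also have $\|\tilde\theta(t)-\bar\theta(t)\|_{L^2}\le CR\eta^3$.

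The bracket therefore has norm at most $CR(\eta^{s'}+\eta^2)$. The bias is given by the same identity as in Lemma 1, and is at most $CR\eta^4$. So Lemma 1 holds with $s'$ in place of $s$, and the proof of Proposition 1 applies. $\square$

### 4.2 Proof of Theorem 2

We couple two blocks of coordinates through a Gaussian matrix. After any sequence of queries, a large part of this matrix is still Gaussian. We show that $\theta_0$ has a large expected derivative with respect to that part. Gaussian integration by parts, as in the Bayesian Cramér–Rao inequality, then bounds the error of every estimator.

#### 4.2.1 The hard instance

Put $\mu=(1+m)/2$. Let $k(t)=e_0^\top e^{tM_\mu}e_1$ for $t\ge0$, and $k(t)=0$ for $t<0$. Then $k(0)=0$ and $k'(0+)=1$. On $[0,\infty)$, the function $k$ and its first three derivatives are $O(e^{-\lambda t})$. Fix $t_*>0$ such that $k\ge c$ on $[t_*,2t_*]$.

Let $z_t$ be the stationary position for the potential $\frac\mu2|\theta|^2$. If $U=\frac\mu2|\theta|^2+V$ satisfies Assumption 1 and $\nabla V$ is bounded, variation of constants gives
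$$\theta=z-k*\nabla V(\theta). \tag{7}$$
For a curve $F$, define $\|F\|_w=\int_{-\infty}^0e^{\lambda t/2}|F_t|\,dt$. Fubini's theorem gives
$$|(k*F)_0|+\|k*F\|_w\le C\|F\|_w. \tag{8}$$

We may assume $d=2\nu$, since an extra coordinate can be given a quadratic potential. Write $\theta=(X,Y)\in\mathbb R^\nu\times\mathbb R^\nu$ and $z=(z^X,z^Y)$. Set $r=\Lambda N$ and $h=t_*/r$. For a $\nu\times\nu$ matrix $G$, let
$$U_G(X,Y)=\frac\mu2\big(|X|^2+|Y|^2\big)-\alpha h^2\sum_{i=1}^\nu\cos\frac{X_i}h-\delta h^2\sum_{i=1}^\nu\cos\frac{(Y+GX)_i}h .$$
This has the form (1) with $3\nu$ terms. A product with its design matrix amounts to one product with $G$ or $G^\top$. Assumption 1 holds if $\|G\|_{\rm op}\le3$ and $\alpha+10\delta\le(1-m)/2$.

We choose the parameters in the following order: a small $\alpha>0$, a large integer $\Lambda$, and a small $\delta>0$. Finally we take $N$ and $\nu/N$ large. This loses nothing, since a query budget can be increased to a constant. We write $o(1)$ for a quantity tending to zero as $\min\{N,\nu/N\}\to\infty$. Until the last line of the proof, $c$ and $C$ do not depend on $\delta$.

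Put $W=Y-z^Y$ and $H=Y+GX$. Equation (7) becomes
$$W=-\delta h\,k*\sin(H/h),\qquad X=z^X-\alpha h\,k*\sin(X/h)+G^\top W,\qquad H=z^Y+W+GX. \tag{9}$$
In particular $|W_t|\le C\delta h\sqrt\nu$. We also put $b_t=\cos(H_t/h)$.

Now draw $G$ with independent $\mathcal N(0,1/\nu)$ entries, independently of all other randomness. The event $\|G\|_{\rm op}>3$ has probability at most $e^{-\nu/2}$ [9]. On that event we define the processes in (9) using $3G/\|G\|_{\rm op}$, but still answer queries using $G$.

Fix an $N$-query algorithm with worst-case error $\mathsf{err}$. Subtract $z^Y_0$ from the $Y$-block of its output, and project onto the ball of radius $C\delta h\sqrt\nu$ that contains $W_0$. The result $\hat W$ satisfies
$$\|\hat W-W_0\|_{L^2}\le\mathsf{err}+Ce^{-c\nu}. \tag{10}$$
Each quantity estimated below has $L^4$ norm polynomial in $\nu$, so the exceptional event contributes $O(e^{-c\nu})$. This is negligible because $N\le\nu$, and we absorb it from now on.

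#### 4.2.2 Additional queries

We give the algorithm more information. Run Algorithm 1 with parameter $N$ on $U_G$, obtaining the curve $(\hat X_t,\hat Y_t)$ of Proposition 1. Run it also on $\frac\mu2|\theta|^2$, obtaining $(\hat z_t^X,\hat z_t^Y)$. Apply $G$ to the vectors that span $\hat X$, and apply $G^\top$ to those that span $\hat Y$ and $\hat z^Y$. The total number of queries is at most $N'=C_0N$, where $C_0$ does not depend on $\alpha$, $\Lambda$ or $\delta$.

Let $\mathcal F$ be generated by $B$, the internal randomness of all three runs, and all the answers. Let $P$ be the orthogonal projection onto the complement of the vectors to which $G$ was applied. Define $Q$ in the same way for $G^\top$. We use the following standard fact [1, 2].

> **Gaussian conditioning.** The matrix $G-QGP$ is $\mathcal F$-measurable. Given $\mathcal F$, the matrix $QGP$ has the law of $Q\tilde GP$, where $\tilde G$ is an independent copy of $G$.

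This follows by induction on the queries. A new query $Gv$ reveals only $QGPv$, which is conditionally independent of the restriction of $QGP$ to $(Pv)^\perp$. Queries to $G^\top$ are symmetric.

The vector $\hat b_t=\cos((\hat Y_t+G\hat X_t)/h)$ is $\mathcal F$-measurable. Also $P\hat X_t=0$ and $Q(\hat Y_t-\hat z^Y_t)=0$. Proposition 1, applied conditionally on $G$, therefore gives
$$\|PX_t\|_{L^2}+\|QW_t\|_{L^2}+h\|b_t-\hat b_t\|_{L^2}\le C\sqrt\nu\,N^{-s}e^{3\beta|t|}\qquad(t\le0). \tag{11}$$

#### 4.2.3 Two auxiliary results

The first result identifies the leading term in the derivative of $W_0$ with respect to $G$.

**Lemma 2.** *For fixed $B$, the map $G\mapsto W_0$ is Lipschitz, with constant at most $C(\|z^X\|_w+\sqrt\nu)$. If $\|G\|_{\rm op}<3$ and the derivative in a direction $D$ exists, then*
$$\Big|\partial_DW_0+\delta\int_{-\infty}^0k(-t)\,b_t\odot DX_t\,dt\Big|\le C\delta\big(\delta\|DX\|_w+\|D^\top W\|_w\big).$$

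*Proof.* Let primes denote the solution of (9) for $G'=G+\epsilon D$, where both matrices have norm at most $3$. By (8), and because $\alpha$ is small,
$$\|W'-W\|_w\le C\delta\|H'-H\|_w,\qquad\|X'-X\|_w\le C\big(\|W'-W\|_w+|\epsilon|\,\|D^\top W\|_w\big).$$
Moreover $H'-H-\epsilon DX=(W'-W)+G'(X'-X)$. For small $\delta$, these relations give
$$\|H'-H-\epsilon DX\|_w\le C|\epsilon|\big(\delta\|DX\|_w+\|D^\top W\|_w\big).$$
By (8), replacing $H'$ with $H+\epsilon DX$ in the formula for $W_0'$ changes it by at most $C\delta$ times this quantity. Divide by $\epsilon$ and use dominated convergence to obtain the derivative bound.

The same estimates give the Lipschitz bound on the ball $\|G\|_{\rm op}\le3$. It extends to all $G$ because radial retraction onto a ball is $2$-Lipschitz. $\square$

For perturbations of the unobserved part of $G$, the leading term is governed by the matrix
$$J=\int_{-\infty}^0k(-t)\,b_t\,(PX_t)^\top dt .$$
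The second result says that $J$ is large however the queries were chosen.

**Proposition 2.** *One can choose $\alpha$ and $\Lambda$ so that the following holds whenever $\delta$ is small enough and $N$ and $\nu/N$ are large enough. There is an $\mathcal F$-measurable $\nu\times\nu$ matrix $\Psi$ with*
$$\Psi=\Psi P,\qquad\|\Psi\|_{\rm op}\le1,\qquad\|\Psi\|_F^2\le r,\qquad\mathbb E\langle\Psi,J\rangle\ge c\,\nu h^s .$$

The proof is in Appendix A. Once $\Lambda$ is fixed, $h\asymp1/N$.

#### 4.2.4 Completing the proof

Let $q_i$ be the $i$th column of $Q$, let $\psi_i^\top$ be the $i$th row of $\Psi$, and put $D_i=q_i\psi_i^\top$. Then $D_i=QD_iP$ and $\sum_i\|D_i\|_F^2\le r$. Given $\mathcal F$, the variable $\langle G,D_i\rangle$ is centered Gaussian with variance $\|D_i\|_F^2/\nu$. Conditional integration by parts and the Cauchy–Schwarz inequality give
$$\Big|\sum_i\mathbb E\,\partial_{D_i}W_{0,i}\Big|=\nu\,\Big|\mathbb E\sum_i(W_{0,i}-\hat W_i)\langle G,D_i\rangle\Big|\le\sqrt{r\nu}\;\|W_0-\hat W\|_{L^2}. \tag{12}$$

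We bound the left side from below with Lemma 2. The $i$th coordinate of $b_t\odot D_iX_t$ is $Q_{ii}\,b_{t,i}\,\psi_i^\top X_t$. If each $Q_{ii}$ were one, summing over $i$ and integrating against $k(-t)$ would give exactly $\langle\Psi,J\rangle$. Since $\sum_i(1-Q_{ii})^2\le\operatorname{tr}(I-Q)\le N'$, the discrepancy is controlled by
$$\sum_i(1-Q_{ii})\,|\psi_i^\top X_t|\le\sqrt{N'}\,|PX_t| .$$
The two remainders in Lemma 2 satisfy
$$\sum_i|D_iX_t|\le\sum_i|\psi_i^\top X_t|\le\sqrt\nu\,|PX_t|,\qquad\sum_i|D_i^\top W_t|=\sum_i|\psi_i|\,|q_i^\top W_t|\le\sqrt r\,|QW_t| .$$
Using (11), the inequality $3\beta<\lambda/2$, and Proposition 2, we obtain
$$-\sum_i\mathbb E\,\partial_{D_i}W_{0,i}\ \ge\ \delta\,\nu h^s\big(c-C\delta-o(1)\big).$$
Fix $\delta$ so that $C\delta\le c/2$. Combining this with (10) and (12) yields
$$\mathsf{err}\ge c'\sqrt{\nu/r}\;h^s\ge c''\sqrt d\,N^{-s-1/2}.\qquad\square$$

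## 5 Discussion

Raising the order of the dynamics removes roughness that comes from the noise. It does not remove roughness that comes from the force, and from order four onward the force determines the pathwise cost. With line integrals, the curvature of the path becomes the obstacle one order earlier.

Three restrictions remain. We fixed the order and the parameters of the dynamics, and did not track the dependence on the condition number. The hard functions $u_i$ have large third derivatives, so the optimal exponents under higher-order smoothness are a separate question. Finally, our lower bounds prescribe the Brownian motion. It would be interesting to know the number of products needed to approximate the transition kernel of (2) in distribution.

## Appendix A. Proof of Proposition 2

We show that $\mathbb E[J\mid\mathcal F]$ has order $r$ singular values of size at least $c\nu h^{s+1}$. First we prove that local averages of the path $X$ stay far from every subspace of dimension $N'$. Then we show that these averages can be recovered from a close approximation of $J$.

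Write $\sigma_j$ for the $j$th largest singular value. We repeatedly use
$$\sigma_{a+b}(E+E')\le\sigma_a(E)+\sigma_b(E'),\qquad\sigma_{a+b}(EE')\le\sigma_a(E)\,\sigma_b(E'),\qquad\sigma_j(E)\le\min\Big\{\frac{\|E\|_F}{\sqrt j},\frac{\|E\|_*}{j}\Big\}. \tag{13}$$

### A.1 The Gaussian path

The coordinates of $z$ are independent copies of a centered stationary Gaussian process. In this subsection $z$ denotes one coordinate. Since $M_\mu$ is tridiagonal,
$$e_0^\top(\mathrm i\omega-M_\mu)^{-1}e_{K-1}=\frac{\gamma_1\cdots\gamma_{K-2}}{\det(\mathrm i\omega-M_\mu)} .$$
By Assumption 2, the denominator does not vanish for real $\omega$. So the spectral density of $z$ satisfies $f(\omega)\asymp(1+\omega^2)^{-K}$.

Let $v(t)=\mathbb E(z_t-z_0)^2$. We have $\mathbb E(z_t\pm z_0)^2=2\int(1\pm\cos\omega t)f(\omega)\,d\omega$ and $\mathbb E\dot z_0^2=1$. Continuity and the Riemann–Lebesgue lemma then give
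$$\lim_{t\to0}v(t)/t^2=1,\qquad v(t)\ge c\min\{t^2,1\},\qquad\mathbb E(z_t+z_0)^2\ge c. \tag{14}$$

### A.2 The path stays far from small subspaces

Put $t_l=-t_*-lh$ for $1\le l\le r$, and $g(\tau)=\frac12e^{-\tau^2}$. For a curve $F$ in $\mathbb R^\nu$, let $\mathcal AF$ be the $r\times\nu$ matrix with rows $\int_{\mathbb R}g(\tau)F_{t_l+h\tau}^\top\,d\tau$. Define $\bar X_t=\mathbb E[X_t\mid\mathcal F]$ and $\zeta_t=P\bar X_t$.

**Lemma 3.** *There are choices of $c_1>0$, $\alpha$ and $\Lambda$ such that, with $j=\lfloor c_1r\rfloor$,*
$$\mathbb E\,\sigma_{3j}(\mathcal A\zeta)\ge c\sqrt\nu\,h^s$$
*whenever $\delta$ is small enough and $N$ and $\nu/N$ are large enough.*

*Proof.* Let $\mathcal A_4F$ be the matrix of fourth differences of consecutive rows of $\mathcal AF$. Then $\sigma_i(\mathcal A_4F)\le16\,\sigma_i(\mathcal AF)$ for every $i$.

The fourth difference of $g$ has a Fourier transform of modulus $c\sin^4(\omega/2)e^{-\omega^2/4}$. It therefore equals $\chi''$ for a nonzero Schwartz function $\chi$ with $\int\chi=0$. The rows of $\mathcal A_4F$ are $\int\chi''(\tau)F^\top_{t_l+h\tau}\,d\tau$, for $l\le r-4$.

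For bounded continuous $F$ we have $(k*F)''=F+k''*F$, where $k''$ is the derivative on $(0,\infty)$. The curve $k''*F$ is Lipschitz with constant $C\sup|F|$. Integrating by parts twice and using $\int\chi=0$ gives
$$\int\chi''(\tau)(k*F)_{t_l+h\tau}\,d\tau=h^2\int\chi(\tau)F_{t_l+h\tau}\,d\tau+O(h^3\sup|F|).$$

By (9), $X=z^X+k*F$ with $F=-\alpha h\sin(X/h)-\delta hG^\top\sin(H/h)$. This implies $|X_t-z_t^X|\le C(\alpha+\delta)h\sqrt\nu$, and hence
$$F_t=-\alpha h\sin(z^X_t/h)+O\big((\alpha^2+\delta)h\sqrt\nu\big).$$
Let $Z'$ have rows $\int\chi(\tau)\sin(z^X_{t_l+h\tau}/h)^\top d\tau$. Since $z^X$ is $\mathcal F$-measurable, taking conditional expectations gives
$$\mathcal A_4\bar X=\mathcal A_4z^X-\alpha h^3Z'+E,\qquad\|E\|_F\le C(\alpha^2+\delta+h)\,h^3\sqrt{r\nu}. \tag{15}$$
The first term is the roughness due to the noise, and the second is the roughness due to the force.

Set $Z=h^{-s}\mathcal A_4z^X$ if $K\le3$, and $Z=Z'$ if $K\ge4$. The columns of $Z$ are independent, identically distributed and centered. We claim that their covariance $\Sigma$ satisfies
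$$\|\Sigma\|_{\rm op}\le C,\qquad\Sigma_{ll}\ge c\quad\text{for all }l. \tag{16}$$

*The case $K\le3$.* Here $2s+1=2K$, so
$$\Sigma_{ll'}=\int|\widehat{\chi''}(\omega)|^2\,h^{-2K}f(\omega/h)\,e^{\mathrm i\omega(l-l')}\,d\omega .$$
The density in this integral is comparable to $\sin^8(\omega/2)\,e^{-\omega^2/2}(h^2+\omega^2)^{-K}$. It is at most $Ce^{-\omega^2/2}$, so its $2\pi$-periodization is bounded. This bounds the norm of the Toeplitz matrix $\Sigma$. For $h\le1$ the integral of the density is at least $c$, which bounds the diagonal.

*The case $K\ge4$.* By (14), each coordinate of $z$ satisfies
$$\mathbb E\big[\sin(z_t/h)\sin(z_{t+h\tau}/h)\big]=\tfrac12e^{-v(h\tau)/(2h^2)}+O(e^{-c/h^2}).$$
This is $O(e^{-c\tau^2}+e^{-c/h^2})$, so the absolute row sums of $\Sigma$ are bounded. As $h\to0$, the common diagonal entry tends to $\frac12\iint\chi(\tau)\chi(\tau')e^{-(\tau-\tau')^2/2}\,d\tau\,d\tau'$. The limit is positive because the Gaussian kernel is strictly positive definite. This proves (16).

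By (16), there is a $c_1>0$, independent of $\alpha$, $\Lambda$ and $\delta$, with $\sigma_{6j}(\Sigma)\ge c$. The entries of $Z$ have bounded fourth moments, so $\mathbb E\|ZZ^\top/\nu-\Sigma\|_F\le Cr/\sqrt\nu$. By (13),
$$\sqrt{\sigma_{6j}(\Sigma)}\le\frac{\sigma_{5j}(Z)}{\sqrt\nu}+\sqrt{\sigma_j(ZZ^\top/\nu-\Sigma)} .$$
The last term has expectation at most $C(r/\nu)^{1/4}=o(1)$. Thus $\mathbb E\sigma_{5j}(Z)\ge c\sqrt\nu$.

Now apply (13) to (15). If $K\le3$, then $s<3$ and $\|Z'\|_F\le C\sqrt{r\nu}$, so
$$\mathbb E\,\sigma_{4j}(\mathcal A_4\bar X)\ge\sqrt\nu\,(ch^s-Ch^3).$$
If $K\ge4$, then $f(\omega)\le C\omega^{-8}$. The spectral formula above shows that the entries of $\mathcal A_4z^X$ have variance at most $Ch^7$. Hence
$$\mathbb E\,\sigma_{4j}(\mathcal A_4\bar X)\ge\sqrt\nu\,h^3\big(c\alpha-C(\alpha^2+\delta+\sqrt h)\big).$$
Fix $\alpha$ small. In both cases we get $\mathbb E\sigma_{4j}(\mathcal A\bar X)\ge c\sqrt\nu\,h^s$ for small $\delta$ and $h$.

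Finally choose $\Lambda$ so that $j>N'=C_0N$. The matrix $\mathcal A\bar X-\mathcal A\zeta=(\mathcal A\bar X)(I-P)$ has rank less than $j$, and (13) completes the proof. $\square$

### A.3 Recovering the local averages

Let $X^0$ be the $X$-block of the stationary solution when $\delta=0$. It is a function of $z^X$, so it is independent of $(G,z^Y)$. Define
$$b^0_t=\cos\big((z_t^Y+GX_t^0)/h\big),\qquad J^0=\int_{-\infty}^0k(-t)\,b^0_t\,\zeta_t^\top\,dt .$$

**Lemma 4.** *Under the conditions of Lemma 3, $\mathbb E\,\sigma_j(J^0)\ge c\,\nu h^{s+1}$.*

*Proof.* Put $\kappa_l(t)=\langle b^0_{t_l},b^0_t\rangle/\nu$ and $g_l(t)=g((t-t_l)/h)$. We first show that
$$\sup_t\ \mathbb E\sum_{l=1}^r\big(\kappa_l(t)-g_l(t)\big)^2=o(1). \tag{17}$$

Given $X^0$, the coordinates of $z^Y+GX^0$ are independent and identically distributed centered Gaussian processes. So $\kappa_l(t)$ has conditional variance at most $1/\nu$, and these variances contribute at most $r/\nu$ to (17). With $\tau=(t-t_l)/h$, the conditional mean is
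$$\frac12\exp\Big(-\frac{v(h\tau)+|X^0_t-X^0_{t_l}|^2/\nu}{2h^2}\Big)+O(e^{-c/h^2}).$$
By (14), this is $O(e^{-c\tau^2}+e^{-c/h^2})$. Hence the indices with $|\tau|>\tau_0$ contribute at most $Ce^{-c\tau_0^2}+o(1)$.

There are at most $2\tau_0+1$ other indices. The derivative of $X^0-z^X$ is $-\alpha h\,k'*\sin(X^0/h)$, which has norm at most $Ch\sqrt\nu$. Also $|z^X_t-z^X_{t_l}|^2/\nu$ equals $v(h\tau)$ times an average of $\nu$ squared standard Gaussians. So the exponent above tends to $-\tau^2$ in probability, uniformly over $|\tau|\le\tau_0$. The conditional mean is bounded, and therefore tends to $g(\tau)$ in $L^2$. Letting $\tau_0\to\infty$ proves (17).

Let $\Phi$ be the $r\times\nu$ matrix with rows $(b^0_{t_l})^\top$. Then
$$\frac{\Phi J^0}{\nu h}=\operatorname{diag}\big(k(-t_l)\big)\,\mathcal A\zeta+\frac1h\int_{\mathbb R}\varrho(t)\,\zeta_t^\top\,dt, \tag{18}$$
where
$$\varrho_l(t)=k(-t)\big(\kappa_l(t)-g_l(t)\big)+\big(k(-t)-k(-t_l)\big)g_l(t).$$

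By (17), the first part of $\varrho(t)$ has $L^2$ norm $o(1)|k(-t)|$. Since $k$ is Lipschitz, the second part has norm $O(h)$ on $[-3t_*,0]$. Outside that interval its norm is at most $Ce^{-c(1+t^2)/h^2}$. By (11), $\|\zeta_t\|_{L^2}\le C\sqrt\nu\,h^se^{3\beta|t|}$ for $t\le0$, and $\|\zeta_t\|_{L^2}\le C\sqrt\nu$ for all $t$. Therefore
$$\mathbb E\Big\|\int\varrho(t)\zeta_t^\top dt\Big\|_*\le\int\|\varrho(t)\|_{L^2}\|\zeta_t\|_{L^2}\,dt=o(1)\sqrt\nu\,h^s .$$

Since $hj\asymp1$, the $j$th singular value of the last term in (18) has expectation $o(1)\sqrt\nu\,h^s$. The diagonal entries in (18) are at least $c$. So Lemma 3 and (13) give
$$\mathbb E\,\sigma_{2j}(\Phi J^0)\ge c\,\nu^{3/2}h^{s+1}.$$
The entries of $\Phi$ lie in $[-1,1]$, so $\sigma_j(\Phi)\le\sqrt{r\nu/j}\le C\sqrt\nu$. The product inequality in (13) now proves the lemma. $\square$

### A.4 Constructing $\Psi$

Suppose $\|G\|_{\rm op}\le3$. Subtracting the equations for $X$ and $X^0$, and using the smallness of $\alpha$, gives
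$$\sup_t|X_t-X^0_t|\le C\sup_t|W_t|\le C\delta h\sqrt\nu .$$
Thus $|b_t-b^0_t|\le C\delta\sqrt\nu$.

Since $\hat b_t$ is $\mathcal F$-measurable,
$$\mathbb E[J\mid\mathcal F]-J^0=\int_{-\infty}^0k(-t)\Big(\mathbb E\big[(b_t-\hat b_t)(PX_t)^\top\mid\mathcal F\big]+(\hat b_t-b_t^0)\,\zeta_t^\top\Big)dt .$$
By (11), the Cauchy–Schwarz inequality and $6\beta<\lambda$,
$$\mathbb E\big\|\mathbb E[J\mid\mathcal F]-J^0\big\|_*\le C\nu h^s(\delta+h^{s-1}).$$

Take a singular value decomposition of $\mathbb E[J\mid\mathcal F]$, chosen measurably. Form $\Psi$ by replacing the nonzero values among its top $j$ singular values with one, and all other singular values with zero. Then $\|\Psi\|_{\rm op}\le1$ and $\|\Psi\|_F^2\le r$. Since $J=JP$, also $\Psi=\Psi P$.

The sum of the top $j$ singular values is a norm dominated by the nuclear norm. By Lemma 4,
$$\mathbb E\langle\Psi,J\rangle=\mathbb E\sum_{i\le j}\sigma_i\big(\mathbb E[J\mid\mathcal F]\big)\ge j\,c\,\nu h^{s+1}-C\nu h^s(\delta+h^{s-1}).$$
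Since $jh\asymp1$ and $s>1$, this is at least $c\nu h^s$ for small $\delta$ and $h$. $\square$

## Appendix B. Proof of the lower bound in Theorem 3

For $K=2$ the claim follows from Theorem 2, because three products answer a line query. Let $K\ge3$, so that $z$ has $C^2$ paths. As in [3], we hide signs in small bumps.

### B.1 The instance

Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$ and $|\phi''|\le1$. For an integer $r$, put $h=1/r$ and $V_l(y)=h^2\phi(y/h-l)$ for $0\le l<r$. The function $V_l$ is supported in the cell $(lh,(l+1)h)$. With independent uniform signs $\omega_{il}$ and a small $\delta>0$, let
$$U(\theta)=\frac\mu2|\theta|^2+\delta\sum_{i=1}^d\sum_{l=0}^{r-1}\omega_{il}V_l(\theta_i).$$

The $i$th coordinate of a line integral is a difference quotient, or a derivative, of the $i$th univariate potential. It depends only on the signs of the cells containing the two endpoints. Reveal those signs. After $N$ queries, at most $2N$ signs are known in each coordinate, and the others are conditionally independent and uniform.

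Fix one coordinate and drop its index. By (7), $\theta-z$ and its first two derivatives are $O(h)$, uniformly in time and in the signs. Let $\theta^\pm$ be the solutions with $\omega_l=\pm1$ and the other signs fixed, and put $R=k*V_l'(\theta^-)$. Subtracting the two equations and using (8) gives $\|\theta^+-\theta^-\|_w\le C\delta\|R\|_w$, and then
$$|\theta_0^+-\theta_0^-+2\delta R_0|\le C\delta^2\|R\|_w . \tag{19}$$

### B.2 The effect of one sign

**Lemma 5.** *Fix $a\in(0,1)$ and take $l=\lfloor a/h\rfloor$. Almost surely, as $h\to0$, the quantity $h^{-3}\|R\|_w$ stays bounded and*
$$h^{-3}R_0\to\bar R(a):=\Big(\int\phi\Big)\sum_{u<0:\ z_u=a}\frac{k'(-u)\,\dot z_u+k(-u)\,\ddot z_u}{|\dot z_u|^3}.$$
*Both statements are uniform in the signs and in small $\delta$. Moreover $\mathbb P(\bar R(a)\ne0)>0$.*

*Proof.* The supremum of $|\dot z|+|\ddot z|$ over a unit interval is integrable. By stationarity and the Borel–Cantelli lemma, it is at most $i$ on $[-i-1,-i]$ for all large $i$.

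Suppose this supremum is at most $i$ on some unit interval, and $|z-a|+|\dot z|\le\epsilon$ at a point of that interval. Then $|z-a|+|\dot z|\le2\epsilon$ at one of $\lceil i/\epsilon\rceil$ grid points. Since $(z_u,\dot z_u)$ has a bounded density, this event has probability at most $Ci\epsilon$. Let $\epsilon\to0$ on each fixed interval, and take $\epsilon=i^{-3}$ on $[-i-1,-i]$. Almost surely, there is then a finite $C_z$ with
$$|\dot z_u|+|\ddot z_u|\le C_z(1+|u|),\qquad|z_u-a|+|\dot z_u|\ge C_z^{-1}(1+|u|)^{-3}\qquad(u\le0).$$
In particular, the number of roots of $z=a$ in $[u,0]$ grows at most polynomially in $|u|$. Almost surely $z_0\ne a$.

Times before $-\log^2(1/h)$ contribute $o(h^3)$ to $R_0$ and to $\|R\|_w$, by (8). The same is true of a passage through the cell that is in progress at that time. At later times, for small $h$, the path $\theta=\theta^-$ visits the cell only in monotone passages, one near each root of $z=a$. Integrating by parts and using $k(0)=0$, the contribution of one passage to $R_t$ is
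$$\int V_l(\theta_u)\,\frac{k'(t-u)\,\dot\theta_u+k(t-u)\,\ddot\theta_u}{\dot\theta_u^2}\,du,$$
where the integral runs over the part of the passage before time $t$.

A passage near the root $u$ therefore contributes at most $h^3e^{-\lambda|u|/2}$ times a polynomial in $|u|$ to $|R_0|+\|R\|_w$. These bounds are summable over the roots. For each fixed root, changing variables from $u$ to $\theta_u$ gives the corresponding term of $\bar R(a)$ in the limit. Dominated convergence proves the first two claims.

For the last claim, condition on the Gaussian dynamics up to time $-1$. This fixes the terms with $u<-1$, and almost surely $z_{-1}\neq a$. The process $z$ solves a linear equation of order $K$ driven by white noise. By the full support of Wiener measure, its conditional law charges every $C^2$-neighborhood of every smooth path on $[-1,0]$ with the prescribed initial derivatives.

Choose such a path that crosses $a$ only transversally, does not end at $a$, and crosses $a$ at some time $u$ with $k(-u)\ne0$. Adjust its second derivative at $u$ so that the total sum is nonzero. The sum is continuous in $C^2$ near this path, so it is nonzero with positive probability. $\square$

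### B.3 Completing the proof

By Lemma 5 and Fubini's theorem, there is a set of pairs $(a,z)$ of positive measure on which $|\bar R(a)|\ge c$ and $\limsup h^{-3}\|R\|_w\le C$. Here $c$ and $C$ do not depend on $\delta$ or on the signs. Fix $\delta$ small enough that, on this set and for small $h$, the right side of (19) is at most half of $2\delta|R_0|$.

Call a cell *good* if, for all choices of the other signs, $\theta_0^+-\theta_0^-$ has the same sign and has magnitude at least $c_2h^3$. Here $c_2$ is a small constant. Goodness depends only on $z$. By (19) and Fatou's lemma, the expected number of good cells is at least $c_3r$ for all large $r$.

Condition on $B$, the algorithm's randomness and the revealed signs. Each unrevealed good sign has conditional covariance with $\theta_0$ of magnitude at least $c_2h^3/2$. By Bessel's inequality, the mean squared error in this coordinate is at least $(c_3r-2N)\,c_2^2h^6/4$. Take $r$ to be a large multiple of $N$ and sum over the $d$ coordinates. The total is at least $c\,dN^{-5}$. $\square$

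## Appendix C. Parameters satisfying Assumption 2

It suffices to find a positive definite quadratic form that decays exponentially along $\dot x=M_ax$, $x\in\mathbb R^K$, uniformly over $a\in[m,1]$.

For $K=2$, take $\xi=2$ and $y=\theta+p_1$, as in [7]. Then
$$\frac{d}{dt}(\theta^2+y^2)=-2\theta^2-2y^2+2(2-a)\theta y\le-m(\theta^2+y^2).$$

Suppose Assumption 2 holds at order $K$, with friction $\xi$ and matrix $S$. Append a variable $p_K$ with coupling $\gamma_{K-1}=\xi/\epsilon$ and new friction $\xi'=\xi/\epsilon^2$. Let $\tilde x=(\theta,p_1,\dots,p_{K-2},\,p_{K-1}+\epsilon p_K)$. Substitution gives $\dot{\tilde x}=M_a\tilde x+O(\epsilon|p_K|)$, where $M_a$ is the matrix of order $K$. Consequently
$$\frac{d}{dt}\Big(|\tilde x|_S^2+\frac{p_K^2}{\xi'}\Big)\le-2\lambda|\tilde x|_S^2+C\epsilon\,|\tilde x|_S\,|p_K|-2(1-\epsilon^2)\,p_K^2 .$$
For small $\epsilon$ the right side is negative definite, uniformly in $a$. So Assumption 2 holds at order $K+1$. $\square$
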